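\documentclass[10pt,a4paper,twocolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm}
\usepackage[lined,linesnumbered,ruled]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\K}{\mathbb{K}}
\newcommand{\RZ}[1]{\mathsf{Z}_{#1}}
\newcommand{\RW}[1]{\mathsf{W}_{#1}}
\newcommand{\SFM}{\mathrm{SFM}}
\newcommand{\rv}{\mathbf{r}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\zv}{\mathbf{z}}

\begin{document}

\title{A Direct Proof and a Correction of the CompSetSO Theorem for Successive Omniscience}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In successive omniscience, a subset of users is complimentary if its members can first share their observations among themselves without raising the total rate needed for all users to learn the whole source. Ding, Kennedy and Sadeghi stated that their CompSetSO algorithm, given an explicit lower bound on the minimum sum-rate, finds such a subset whenever one exists. We analyze the algorithm directly from the Slepian-Wolf constraints, by one explicit rate vector and one exchange argument. Neither the partition formula for the minimum sum-rate nor the Dilworth truncation is needed. In the asymptotic model, this proves the theorem as stated. In the non-asymptotic model, where rates and entropies are integers, it proves that every output is complimentary and that a run without output ends at an optimal rate vector. The remaining assertion for that model, that no output means no complimentary subset, is false, as we show by a three-user example. We prove that it holds once a final check is added, within the original complexity bound.
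\end{abstract}

\section{Introduction}

Communication for omniscience (CO), introduced by Csisz\'ar and Narayan \cite{CN}, concerns a finite set $V$ of users who each hold one component of a correlated source. They broadcast over noiseless channels until everyone knows every component. The rates are real in the \emph{asymptotic model}. They are integers in the \emph{non-asymptotic model}, which covers finite linear sources and coded cooperative data exchange \cite{Roua,Milo}.

In successive omniscience (SO) \cite{ChanSO}, a group of users reaches omniscience among themselves before the whole system does. The group is called \emph{complimentary} if this costs nothing in sum-rate. Chan et al.\ characterized these groups in \cite{ChanSO}. Ding, Kennedy and Sadeghi \cite{DKS} then proposed the CompSetSO algorithm for finding one. Their main theorem \cite[Theorem III.8]{DKS} says that, when the input is a simple lower bound on the minimum sum-rate, any output is complimentary and the absence of an output rules out all complimentary subsets. Their Theorem III.5 says the same when the input is the minimum sum-rate itself.

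The proof in \cite{DKS} has several layers. The characterization in \cite{ChanSO} is translated into a condition on a Dilworth truncation, which relies on the min-max formula for the minimum sum-rate in terms of partitions \cite{ChanMMI,DingCO}. This condition is shown to be monotone in the input. It is then verified for the output by comparing partitions, using a polyhedral invariant from \cite{DingCO}. The optimality of the final rate vector is also taken from \cite{DingCO}. The later treatments \cite{DSR,PartII} keep the Dilworth truncation and combine it with a parametric algorithm.

In this paper, we work with rate vectors only. The point is that the algorithm stops at the first nontrivial minimizer, so all the rates fixed up to then are known in closed form. The inequalities that the run has established are exactly the Slepian-Wolf constraints for an explicit vector on the minimizer. If the minimizer is a proper subset, this vector shows that it is complimentary. If it is $V$, the same vector is globally optimal. One argument thus handles both models and all inputs between the lower bound and the minimum sum-rate. We also prove the characterization in \cite{ChanSO} by a short exchange argument, so the correctness proof assumes nothing beyond the definitions and the basic inequalities for entropy.

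One assertion of \cite{DKS} cannot be proved, because it is false: in the non-asymptotic model, the algorithm may miss a complimentary subset in its last iteration (Example~\ref{ex:counter}). We prove all the other assertions of the two theorems for the unmodified algorithm. We prove this one after adding a final check, which keeps the running time at $O(|V|)$ submodular function minimizations.

The tools are not new. Writing the Slepian-Wolf constraints as upper bounds is standard \cite{Milo,DingCO}, and the exchange argument is the usual one for polymatroids \cite{Edmonds,Fujishige}. Our explicit vector is the greedy, or coordinate saturation, vector. Local rate vectors were already extracted from that procedure in \cite{DSR} and \cite[Lemma IV.1]{PartII}, by way of the Dilworth truncation. What we add is the direct verification, the counterexample and the repair.

\section{System Model}

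Let $V=\{1,\dotsc,m\}$ with $m\geq 2$, and let $V_i=\{1,\dotsc,i\}$. User $i$ observes the component $\RZ{i}$ of a discrete memoryless source, and $H(C)$ denotes the entropy of $(\RZ{i}\colon i\in C)$. The function $H$ is nondecreasing and submodular:
\[
H(A)+H(B)\geq H(A\cap B)+H(A\cup B).
\]
A set is \emph{non-singleton} if it has at least two elements. For a vector $\yv$, we write $y(C)=\sum_{i\in C}y_i$.

We treat the two models together by putting $\K=\mathbb{R}$ in the asymptotic model and $\K=\mathbb{Z}$ in the non-asymptotic model. Both the rates and the values of $H$ lie in $\K$.\footnote{In the finite linear and packet models that form the non-asymptotic setting of \cite{DKS}, $H$ is a rank function and so is integer-valued. See also \cite[Section II]{PartI}.}

\subsection{Minimum Sum-rate}

Let $X\subseteq V$ be non-singleton. Following \cite{CN,DKS}, a vector $\yv\in\K^X$ is \emph{achievable} for $X$ if it satisfies the Slepian-Wolf constraints
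\begin{equation}\label{eq:SW}
y(X\setminus C)\geq H(X)-H(C),\quad \emptyset\neq C\subseteq X.
\end{equation}
Taking $C=X\setminus\{i\}$ shows that such a vector is nonnegative. The \emph{minimum sum-rate} $R(X)$ is the least value of $y(X)$ over the achievable vectors, and those attaining it are \emph{optimal} for $X$. Thus $R$ stands for $R_{\mathrm{ACO}}$ or $R_{\mathrm{NCO}}$ of \cite{DKS}, according to the model. We write $\rho=R(V)$.

Adding \eqref{eq:SW} over the singletons $C$ gives
\begin{equation}\label{eq:single}
R(X)\geq\sum_{i\in X}\frac{H(X)-H(\{i\})}{|X|-1}.
\end{equation}
Let $\alpha_0$ be the right-hand side for $X=V$. Then $\alpha_0\leq\rho$, and $\lceil\alpha_0\rceil\leq\rho$ in the non-asymptotic model.

\begin{example}\label{ex:system}
Let $\RW{a},\dotsc,\RW{e}$ be independent uniform bits, and let three users observe
\begin{align*}
\RZ{1}&=(\RW{a},\RW{b},\RW{c}),\\
\RZ{2}&=(\RW{a},\RW{d},\RW{e}),\\
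\RZ{3}&=(\RW{b},\RW{c},\RW{d},\RW{e}).
\end{align*}
Any two users together hold all five bits. The constraints for $V$ are $\yv\geq 0$ and
\[
y_2+y_3\geq 2,\quad y_1+y_3\geq 2,\quad y_1+y_2\geq 1,
\]
and $\alpha_0=\frac52$. Since $(\frac12,\frac12,\frac32)$ and $(1,0,2)$ satisfy them, $\rho=\frac52$ in the asymptotic model and $\rho=3$ in the non-asymptotic model.
\end{example}

\section{Successive Omniscience}

In SO, the users in a subset $X$ first transmit at rates that are optimal for $X$, while the others listen. Further transmissions then bring all of $V$ to omniscience.

\subsection{Complimentary User Subset}

A non-singleton $X\subsetneq V$ is \emph{complimentary} if there are an optimal vector $\yv$ for $X$ and an optimal vector $\zv$ for $V$ with $z_i\geq y_i$ for all $i\in X$. The second stage then uses the nonnegative rates $\zv-\yv$, where $\yv$ is extended by zeros.\footnote{This is the definition in \cite{DKS}, whose spelling we keep. As there, the trivial choice $X=V$ is excluded.}

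\begin{example}\label{ex:comp}
For the system in Example~\ref{ex:system}, the constraints for $\{1,3\}$ are $y_1\geq1$ and $y_3\geq2$. In the non-asymptotic model, $(1,0,2)$ is optimal for $V$, so $\{1,3\}$ is complimentary. Explicitly, user 1 sends $\RW{a}$, and user 3 sends $\RW{b}\oplus\RW{d}$ and $\RW{c}\oplus\RW{e}$.
\end{example}

\subsubsection{Necessary and Sufficient Condition}

For $\alpha\in\K$ and nonempty $C\subseteq V$, let
\[
f_\alpha(C)=\alpha-H(V)+H(C).
\]
This is the function $f^{\#}_\alpha$ of \cite{DKS}. For any $\alpha$, the constraints \eqref{eq:SW} can be rearranged as
\begin{equation}\label{eq:slack}
f_\alpha(C)-y(C)\geq f_\alpha(X)-y(X),\quad\emptyset\neq C\subseteq X.
\end{equation}
So $\yv$ is achievable exactly when $X$ minimizes $f_\alpha-y$ among its nonempty subsets.

The following characterization is due to Chan et al.\ \cite[Theorems 4.2 and 5.2]{ChanSO}.

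\begin{lemma}\label{lem:crit}
In either model, a non-singleton $X\subsetneq V$ is complimentary if and only if $R(X)\leq f_\rho(X)$. In that case, every optimal vector for $X$ can serve as the first stage.
\end{lemma}

Appendix~\ref{app:crit} gives a self-contained proof.

\subsubsection{The CompSetSO Algorithm}

Algorithm~\ref{alg} restates the algorithm of \cite{DKS}.

\begin{algorithm}[t]
\caption{CompSetSO \cite{DKS}, with input $\alpha$}\label{alg}
\small
$r_1\leftarrow f_\alpha(\{1\})$, and $r_i\leftarrow\alpha-H(V)$ for $i>1$\;
\For{$i=2$ \KwTo $m$}{
  minimize $f_\alpha(C)-r(C)$ subject to $i\in C\subseteq V_i$\;
  \eIf{some minimizer $X$ is non-singleton and $X\neq V$}{
    return $X$ and stop\;
  }{
    add the minimum value to $r_i$\;
  }
}
\end{algorithm}

To describe its behavior, put $s_i=f_\alpha(\{i\})$ and, for nonempty $C$,
\[
g_\alpha(C)=f_\alpha(C)-s(C).
\]
By the definitions,
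\begin{equation}\label{eq:ends}
g_\alpha(\{i\})=0,\qquad g_\alpha(V)=(m-1)(\alpha_0-\alpha).
\end{equation}
The numerators in \eqref{eq:single} add up to $|X|f_\alpha(X)-s(X)$, so that bound reads
\begin{equation}\label{eq:lower}
R(X)\geq f_\alpha(X)+\frac{g_\alpha(X)}{|X|-1}.
\end{equation}

We will see that iteration $i$ simply minimizes $g_\alpha(C)$ subject to $i\in C\subseteq V_i$. The repair needed in the non-asymptotic model is to repeat the last minimization without $V$.

\smallskip
\noindent\textbf{Final check.} If Algorithm~\ref{alg} returns nothing, minimize $g_\alpha(C)$ subject to $m\in C\subsetneq V$. Return a non-singleton minimizer if there is one.

\begin{theorem}\label{thm:main}
Run Algorithm~\ref{alg} in either model, with any $\alpha\in\K$ such that $\alpha_0\leq\alpha\leq\rho$.
\begin{enumerate}
\item[(a)] Any subset it returns is complimentary.
\end{enumerate}
If it returns nothing, then the following hold.
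\begin{enumerate}
\item[(b)] We have $\alpha=\rho$, and the final vector $\rv$ is optimal for $V$.
\item[(c)] Any subset returned by the final check is complimentary. If the check returns nothing, there is no complimentary subset.
\item[(d)] If the model is asymptotic, or if $\alpha=\alpha_0$, there is no complimentary subset, so the check is unnecessary.
\end{enumerate}
\end{theorem}

Appendix~\ref{app:main} contains the proof. The inputs of \cite[Theorem III.8]{DKS} are $\alpha_0$ in the asymptotic model and $\lceil\alpha_0\rceil$ in the non-asymptotic model, and the input of \cite[Theorem III.5]{DKS} is $\rho$. Parts (a) and (d) therefore give both theorems, except for their nonexistence assertion in the non-asymptotic model. The next example refutes that assertion, and part (c) replaces it.

\begin{example}\label{ex:counter}
Take the system in Example~\ref{ex:system} in the non-asymptotic model. Both theorems prescribe $\alpha=\lceil\alpha_0\rceil=\rho=3$, and the algorithm starts from $\rv=(1,-2,-2)$.

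For $i=2$, the objective is $3$ at $\{2\}$ and $4$ at $\{1,2\}$, so $r_2$ becomes $1$. For $i=3$, the values are
\[
\begin{array}{c|cccc}
C & \{3\} & \{1,3\} & \{2,3\} & V\\ \hline
f_3(C)-r(C) & 4 & 4 & 4 & 3\\
g_3(C) & 0 & 0 & 0 & -1
\end{array}
\]
The only minimizer is $V$, so nothing is returned. Yet $\{1,3\}$ is complimentary by Example~\ref{ex:comp}. The final check returns $\{1,3\}$ or $\{2,3\}$.
\end{example}

The cause is the rounding of $\alpha_0$. It can make $g_\alpha(V)$ negative, so that $V$ hides a proper subset $X$ with $g_\alpha(X)\leq0$. The argument in \cite[Appendix D]{DKS} is written out only for the asymptotic model, where $g_{\alpha_0}(V)=0$.

Our certificate of nonexistence is that $g_\alpha(X)>0$ for all non-singleton $X\subsetneq V$. For $\alpha=\alpha_0$, this is a rearrangement of the condition of Mukherjee, Kashyap and Sankarasubramaniam \cite[Proposition 7(b)]{MKS} for the singleton partition to be the unique optimal partition. The closest earlier statement to part (c) is \cite[Lemma III.6]{PartII}, a nonexistence criterion that tests the Dilworth truncation on all non-singleton proper subsets.

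\subsubsection{Complexity}

Let $\SFM(m)$ be the time needed to find the minimum value and the largest minimizer of a submodular function on at most $m$ elements. It is strongly polynomial, given a value oracle \cite[Chapter VI]{Fujishige}. On the sets containing a fixed user, $g_\alpha$ is submodular, since it differs from $H$ by a constant and an additive function.

Each iteration $i<m$ takes one call: a non-singleton minimizer exists exactly when the largest minimizer is non-singleton. For the last iteration, find for each $j<m$ the minimum $\mu_j$ and the largest minimizer $X_j$ of $g_\alpha(C)$ subject to $m\in C\subseteq V\setminus\{j\}$. Let $\mu=\min_j\mu_j$. The problem in the final check has a non-singleton minimizer exactly when some $X_j$ with $\mu_j=\mu$ is non-singleton. Iteration $m$ returns a subset exactly when, in addition, $\mu\leq g_\alpha(V)$.

Hence $2m-3$ calls suffice for the algorithm and the check together. The bound $O(|V|\cdot\SFM(|V|))$ of \cite{DKS} is unchanged.

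\section{Conclusion}

We derived the guarantees of the CompSetSO algorithm from the Slepian-Wolf constraints, by reading its first nontrivial minimizer as an achievable rate vector. Apart from the running time, submodularity was used once, in the exchange argument. In the asymptotic model, the theorem of \cite{DKS} holds as stated. In the non-asymptotic model, the algorithm always yields a complimentary subset or an optimal rate vector, but it needs the final check to decide whether a complimentary subset exists.

\appendices

\section{Proof of Lemma~\ref{lem:crit}}\label{app:crit}

Write $f=f_\rho$. If $\yv$ and $\zv$ show that $X$ is complimentary, then \eqref{eq:SW} gives
\[
R(X)=y(X)\leq z(X)=\rho-z(V\setminus X)\leq f(X).
\]

Conversely, suppose $R(X)\leq f(X)$, and let $\yv$ be any optimal vector for $X$. By \eqref{eq:slack}, $y(C)\leq f(C)$ for all nonempty $C\subseteq X$. Also by \eqref{eq:slack}, a vector $\zv\in\K^V$ is optimal for $V$ exactly when
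\begin{equation}\label{eq:opt}
z(V)=f(V),\quad z(C)\leq f(C)\text{ for }\emptyset\neq C\subseteq V.
\end{equation}
The optimal vectors form a nonempty compact set. Choose one that minimizes the deficit $\sum_{k\in X}\max\{y_k-z_k,0\}$, and suppose that $z_i<y_i$ for some $i\in X$.

Call $C$ \emph{tight} if $i\in C$ and $z(C)=f(C)$. The set $V$ is tight. On the sets containing $i$, the function $h=f-z$ is nonnegative and submodular. For tight $A$ and $B$ we thus have $h(A\cap B)+h(A\cup B)\leq0$, so $A\cap B$ is tight. Hence the intersection $T$ of all tight sets is tight.

Some $j\in T$ either lies outside $X$ or has $z_j>y_j$. Otherwise $T\subseteq X$ and $z(T)<y(T)\leq f(T)$, which contradicts tightness. Note that $j\neq i$, and that no set containing $i$ but not $j$ is tight.

Let $\varepsilon\in\K$ be the least of the following positive numbers: $y_i-z_i$; $z_j-y_j$, if $j\in X$; and $h(C)$, for all $C$ containing $i$ but not $j$. Moving $\varepsilon$ from $z_j$ to $z_i$ preserves \eqref{eq:opt} and lowers the deficit, a contradiction. So $z_i\geq y_i$ for all $i\in X$. \hfill\IEEEQED

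\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Write $f=f_\alpha$ and $g=g_\alpha$.

\emph{The run.} We claim that, on entering iteration $i$,
\begin{equation}\label{eq:inv}
\begin{aligned}
r_j&=s_j &&\text{for all } j<i,\\
g(C)&>0 &&\text{for all non-singleton } C\subseteq V_{i-1}.
\end{aligned}
\end{equation}
This is clear for $i=2$. Suppose it holds for $i$. Since $r_i$ still equals $s_i-H(\{i\})$, the objective in iteration $i$ is $g(C)+H(\{i\})$. So the iteration minimizes $g$, and its update sets $r_i$ to $s_i$ plus this minimum. If $i<m$ and nothing is returned, then $\{i\}$ is the only minimizer. As $g(\{i\})=0$, we obtain \eqref{eq:inv} for $i+1$.

\emph{The rate vector.} Suppose iteration $i$ is reached. Let $X$ be a non-singleton set with $i\in X\subseteq V_i$ such that
\begin{equation}\label{eq:min}
g(X)\leq g(C)\quad\text{whenever } i\in C\subseteq X.
\end{equation}
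Define $\yv\in\K^X$ by $y_i=s_i+g(X)$ and $y_j=s_j$ for $j\neq i$. For nonempty $C\subseteq X$,
\[
f(C)-y(C)=
\begin{cases}
g(C), & i\notin C,\\
g(C)-g(X), & i\in C.
\end{cases}
\]
This is nonnegative by \eqref{eq:ends}, \eqref{eq:inv} and \eqref{eq:min}, and it is zero at $C=X$. By \eqref{eq:slack}, $\yv$ is achievable. Therefore
\begin{equation}\label{eq:key}
R(X)\leq y(X)=f_\alpha(X)\leq f_\rho(X).
\end{equation}

(a) A subset returned in iteration $i$ satisfies \eqref{eq:min}. It is complimentary by \eqref{eq:key} and Lemma~\ref{lem:crit}.

(b) If nothing is returned, only $\{m\}$ and $V$ can be minimizers in iteration $m$. By \eqref{eq:ends}, $g(V)\leq g(\{m\})$, so $V$ is one. The final $\rv$ is then the vector $\yv$ for $i=m$ and $X=V$, and \eqref{eq:key} reads $\rho\leq r(V)=\alpha\leq\rho$.

(c) A subset returned by the check satisfies \eqref{eq:min} with $i=m$, so it is complimentary as in (a). If the check returns nothing, its only minimizer is $\{m\}$. Together with \eqref{eq:inv}, this gives $g(X)>0$ for every non-singleton $X\subsetneq V$. By \eqref{eq:lower} and (b), $R(X)>f_\rho(X)$, so $X$ is not complimentary by Lemma~\ref{lem:crit}.

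(d) If $\alpha=\alpha_0$, then $g(V)=0$, and the minimizers in iteration $m$ are exactly $\{m\}$ and $V$. The check therefore returns nothing, and (c) applies.

It remains to exclude $\alpha>\alpha_0$ in the asymptotic model. In that case $g(V)<0$, so every iteration has a unique minimizer of $g_\alpha$: the set $\{i\}$ for $i<m$, and $V$ for $i=m$. These are finitely many strict inequalities between affine functions of $\alpha$, so they also hold at some $\alpha'\in(\alpha_0,\alpha)$. The run with input $\alpha'$ then returns nothing. By (b), $\alpha'=\rho=\alpha$, a contradiction. \hfill\IEEEQED

\end{document}
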